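# Strongly Adaptive Tracking Control Is Equivalent to Reference Following

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which dynamical systems admit an adversarial tracking controller with small regret on every time interval. With no assumption on the dynamics, such a controller exists if and only if the system has a *servo*: a controller that follows any given reference with cumulative error bounded by a multiscale variation of that reference. The two rates agree up to a factor $T^{o(1)}$, after an arbitrarily small change in the range of the references. For sufficiency, we construct a strongly adaptive learner that controls its movement at all time scales. For necessity, we turn any strongly adaptive controller into a servo. For smooth nonlinear systems we then obtain a dichotomy decided by the linearization. Regret $\Lambda\sqrt{|I|}$ on all intervals $I$ is either attainable with $\Lambda=O(\log^2T)$ or requires $\Lambda=\Omega(T^{1/10})$, and the exponent $1/10$ is sharp.

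## 1 Introduction

Control theory and online learning both speak of *tracking*. For a system such as
$$x_{t+1}=F_t(x_t,u_t,w_t),$$
a control engineer wants a *servo*, which is handed a reference and keeps the output near it. In online learning no reference is given. An adversary reveals a loss after each action, and a *strongly adaptive* algorithm must compete on every interval $I$ with the best fixed decision for $I$ [2].

Zhang, Cutkosky and Paschalidis [1] linked these notions for stable linear systems. They reduced control to online learning with movement cost and obtained regret $\tilde O(\sqrt{|I|})$ on all intervals. This leaves open which systems allow such a guarantee, and whether a learner driving a servo can always deliver it. There are three obstacles.

1. Without superposition, controllers tuned to different time scales cannot be added together.
2. The effect of an old action may fade too slowly to be truncated or charged to one-step movement.
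3. A converse must cover every controller, including those that form no reference internally.

We overcome these obstacles and show that the two notions are equivalent for every system.

### 1.1 Our contribution

1. We give a strongly adaptive algorithm for online linear optimization (OLO) with *multiscale movement cost*. It attains $O(\sqrt{|I|}\log^2T)$ regret even when the influence of a decision made $j$ rounds ago decays only as $j^{-3/2}$. (Section 2)
2. We give black-box reductions in both directions between strongly adaptive control and reference following. The system may be nonlinear, time-varying, constrained or unknown. This is our main result. (Section 3)
3. For smooth systems, we show that a rank condition on the linearization decides strong adaptivity. For example, a unicycle admits no bound of the form $T^{o(1)}|I|^\alpha$ with $\alpha<1$, even with known dynamics and full information. (Section 4)

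### 1.2 Background and notation

**Strong adaptivity with movement cost.** Daniely and Mansour [3] and Zhang et al. [1] handle one-step movement and, in the latter case, finite memory. Jacobsen et al. [4] allow time-varying movement prices and memory lengths. Kumar et al. [5] treat unbounded memory on the full horizon through a weighted sum of memory coefficients.

**Characterizations of online control.** The closest result is due to Xu [6]. For known linear systems with unconstrained inputs, he shows that full-horizon minimax regret matches that of a learning problem with switching costs. Our equivalence concerns arbitrary systems and all intervals, and its other side involves no learning. Bhatia and Sridharan [7] give nonconstructive bounds for general dynamics, and Brown et al. [8] give upper bounds under local controllability. The impossibility results for strong adaptivity in [2, 9] come from limited feedback, whereas ours comes from the dynamics.

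**Borrowed ideas.** Our learner uses dyadic intervals [2] and sleeping-experts weights [10]. Paying for movement by discounting is in the spirit of [3, 11]. Multiscale decompositions of moving comparators appear in [12, 13]. The servo condition is a fractional relative of stability with respect to input derivatives [14]. Section 4 uses gain scheduling [15], and its rank condition is a linearized form of Brockett's condition [16].

**Notation.** The horizon is $T=2^L$ with $L\ge1$. Intervals are subsets of $[1:T]$, and *dyadic* intervals have the form $[(i-1)2^k+1:i2^k]$. Let $V$ be a finite-dimensional normed space with dual norm $\|\cdot\|_*$, and let $\mathbb B_R$ be its closed ball of radius $R$ about the origin.

## 2 Strongly adaptive OLO with multiscale movement cost

### 2.1 Problem setting

A *rate* is a function $\rho:[1:T]\to[1,\infty)$ such that $\rho(n)/\sqrt n$ is nondecreasing and $\rho(n)/n$ is nonincreasing. Examples are $\lambda n^\alpha$ with $\lambda\ge1$ and $\alpha\in[1/2,1]$. Each rate defines a kernel and a *multiscale variation*,
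$$\mu(j)=\frac{\rho(j)}{j^2},\qquad \mathrm{Var}_I(r)=\sum_{s,t\in I,\ s<t}\mu(t-s)\,\|r_t-r_s\|.$$
For $\rho(n)=\sqrt n$, this is the discrete fractional Sobolev seminorm $W^{1/2,1}$.

In round $t$ the learner picks $r_t\in\mathbb B_1$. The adversary then reveals a gradient with $\|g_t\|_*\le1$ and an additional cost $e_t\ge0$. The only restriction on these costs is
$$\sum_{t\in I}e_t\le\rho(|I|)+\mathrm{Var}_I(r)\qquad\text{for every interval }I.\tag{1}$$

### 2.2 The algorithm

The geometry of $V$ enters through a potential.

**Lemma 1.** *There are a $C^2$ function $\Psi:V^*\to\mathbb R$ and a number $D\ge0$ such that $\Psi(0)=0$, $\|\nabla\Psi\|\le1$, $\Psi(z)\ge\|z\|_*-D$ whenever $\|z\|_*\le T$, and for all $z,\zeta$,*
$$\langle\zeta,\nabla^2\Psi(z)\zeta\rangle\le\|\zeta\|_*^2,\qquad \|\nabla^2\Psi(z)\zeta\|\le2\big(\|\zeta\|_*-\langle\zeta,\nabla\Psi(z)\rangle\big).\tag{2}$$
*In the Euclidean case, $\Psi(z)=\sqrt{1+\|z\|^2}-1$ works with $D=1$. If $\mathbb B_1$ is a polytope with $k$ vertices, one can take $D=\ln k$. In general, one can take $D=1+\dim V\cdot\ln(3T)$.*

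**Algorithm 1.** Let $\kappa=L+D$, and let $N$ be the least power of two with $N\ge441\kappa^2$. Set $\gamma=\kappa/N$ and $M=300LN/\kappa$. If $T<N$, always play $0$.

Otherwise, each dyadic interval $I$ with $|I|\ge N$ is an *expert*. Cut it into $N$ *blocks* of length $m_I=|I|/N$. Set $\eta_I=1/(M\rho(m_I))$, $a^I=0$ and $z^I=0$. In round $t$, do the following with the experts $I\ni t$.

1. If a block of $I$ starts at $t$, let $a^I\leftarrow a^I-\gamma$.
2. Let $w_t^I=\exp(a^I+\Psi(z^I))$ and $v_t^I=\nabla\Psi(z^I)$.
3. Let $Z_t=\sum_I\eta_Iw_t^I$, and play $r_t=Z_t^{-1}\sum_I\eta_Iw^I_tv^I_t$.
4. Update $a^I\leftarrow a^I+\eta_I(e_t+\langle g_t,r_t\rangle)$ and $z^I\leftarrow z^I-\eta_Ig_t$.

**Theorem 1.** *Under (1), Algorithm 1 guarantees, for every interval $I$ and every $v\in\mathbb B_1$,*
$$\sum_{t\in I}\big(e_t+\langle g_t,r_t-v\rangle\big)\le M\rho(|I|),\qquad M=O\big(L(L+D)\big).$$

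Three features deserve comment.

1. In the Euclidean case the bound is $O(\rho(|I|)\log^2T)$ in any dimension, and a round takes $O(\log T)$ vector operations.
2. Charging $\mathrm{Var}$ to one-step movement would be lossy. For $\rho(n)=\sqrt n$, the triangle inequality gives a movement price $\sum_jj\mu(j)\asymp\sqrt T$. The bounds of [1, 4] then become $\tilde O(T^{1/4}\sqrt{|I|})$ at best.
3. Fast adaptation and slow movement are competing demands in [1]. Here the first supplies the second. A weight can rise during a window only if the learner has regret on that window, and this regret is already bounded by induction.

## 3 Adversarial tracking control of arbitrary systems

### 3.1 Problem setting

In round $t$ the controller picks an action $u_t$ from an arbitrary set. The plant returns an output $y_t$ in a normed space, an affine map $h_t$ from $V$ to that space, and possibly other measurements. The linear part $H_t$ of $h_t$ has norm at most one. We regard $h_t(v)$ as the output of comparator $v$.

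A *plant* is any rule that lists the possible responses, given the current action and the earlier actions and responses. Disturbances and unknown parameters appear as a choice among several responses.

After the response, the adversary reveals a convex 1-Lipschitz loss $l_t$. The regret on $I$ against $\mathbb B_R$ is
$$\mathrm{Reg}_I=\sum_{t\in I}l_t(y_t)-\min_{v\in\mathbb B_R}\sum_{t\in I}l_t(h_t(v)).$$
Taking $h_t(v)=v$ gives regret against set points. For a linear system, $h_t(v)$ can be the state and action under the constant input $v$, as in [1]. With $V=\ell_1^k$, it can mix the outputs of $k$ arbitrary policies that stay within unit distance of a baseline.

**Definition 1.** A controller is *$\rho$-adaptive on $\mathbb B_R$* if $\mathrm{Reg}_I\le\rho(|I|)$ for every interval in every run.

**Definition 2.** A *$\rho$-servo on $\mathbb B_R$* receives an arbitrary reference $r_t\in\mathbb B_R$ at the start of each round and sees no losses. In every run, its errors $e_t=\|y_t-h_t(r_t)\|$ satisfy (1).

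### 3.2 Reductions in both directions

Given a servo, we let Algorithm 1 choose its references. Given an adaptive controller and a reference, we feed the controller the linear loss that points along its current tracking error.

**Theorem 2.** *The following hold for every plant and every rate $\rho$.*

1. *A $\rho$-servo on $\mathbb B_1$ yields a controller that is $M\rho$-adaptive on $\mathbb B_1$, with $M$ as in Theorem 1.*
2. *For every $\sigma>0$, a controller that is $\rho$-adaptive on $\mathbb B_{1+\sigma}$ yields a $\Lambda\rho$-servo on $\mathbb B_1$, where*
$$\Lambda=7+\frac4\sigma\,\min_{q\in\mathbb N_+}2^{q/2}\Big(1+\frac2\sigma\Big)^{L/q}.$$
*In particular, $\Lambda\le50$ for $\sigma=L$, and $\Lambda=\exp(O(\sqrt{\log T}))$ for each fixed $\sigma>0$.*

This is a separation principle. Up to the stated losses, every strongly adaptive controller can be replaced by a learner that does not know the dynamics and a servo that does not know the losses.

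To state the equivalence in terms of exponents, fix $V$ and a plant defined for all horizons. Let $\alpha_{\rm reg}(R)$ be the infimum of those $\alpha\in[1/2,1]$ for which $T^{o(1)}n^\alpha$-adaptive controllers exist on $\mathbb B_R$, with $\inf\emptyset=\infty$. Define $\alpha_{\rm servo}(R)$ in the same way for servos.

**Corollary 1.** *For all $0<R<R'$, we have $\alpha_{\rm reg}(R)\le\alpha_{\rm servo}(R)\le\alpha_{\rm reg}(R')$. Hence the two exponents are equal at all but countably many radii.*

**Example 1.** Suppose $V$ is Euclidean and some controller achieves
$$e_t\le\lambda\sum_{j<t}j^{-3/2}\|r_t-r_{t-j}\|,\qquad\lambda\ge1.$$
On an interval of length $n$, the terms that reach back before the interval contribute at most $2\lambda\sum_jj^{-3/2}\min(j,n)\le8\lambda\sqrt n$. The controller is therefore an $8\lambda\sqrt n$-servo, and Theorem 2 gives regret $O(\lambda\sqrt{|I|}\log^2T)$. After normalization, the systems of [1] satisfy the hypothesis with $u_t=r_t$, since their kernels decay geometrically.

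## 4 Smooth nonlinear systems

Consider a known system $x_{t+1}=F(x_t,u_t)$ with $x_1=0$, where $F:\mathbb R^d\times\mathbb R^k\to\mathbb R^d$ is $C^2$. Let $V\subseteq\mathbb R^d$ be a subspace of set points. Inputs are measured from their equilibrium values, so $F(p,0)=p$ for $p\in V$. Take Euclidean norms, $y_t=(x_t,u_t)$ and $h_t(p)=(p,0)$. Let $A_p$ and $B_p$ be the Jacobians of $F$ in $x$ and $u$ at $(p,0)$.

For a given controller, let $\mathrm{Reg}(n)$ be its worst-case regret against $\mathbb B_1$ over intervals of length $n$.

**Theorem 3.**

1. *If $(A_p,B_p)$ is stabilizable for every $p\in\mathbb B_1$, then some controller has $\mathrm{Reg}(n)=O(\sqrt n\log^2T)$ for all $n$.*
2. *If $V\not\subseteq\operatorname{range}[A_p-\mathrm{Id},\,B_p]$ for some $p\in V$ with $\|p\|<1$, then there is $c>0$ such that, for every $T$, every controller and every power of two $n\le T/2$,*
$$\frac{\mathrm{Reg}(n)}{n}+n^2\,\frac{\mathrm{Reg}(T)}{T}\ge c.\tag{3}$$

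*At a given $p$, suppose that $(A_p,[B_p,E])$ is stabilizable, where the columns of $E$ span $V$. Then $(A_p,B_p)$ is stabilizable if and only if $V\subseteq\operatorname{range}[A_p-\mathrm{Id},\,B_p]$.*

The final hypothesis says that the linearization can be driven toward the set of equilibria, and it is automatic when $V=\mathbb R^d$. When it holds throughout $\mathbb B_1$, the two cases cover every system except those whose rank condition fails only on the boundary. Sampled driftless systems with $V=\mathbb R^d$ and $k<d$, such as the unicycle, fall under Part 2.

Suppose Part 2 applies and $\mathrm{Reg}(n)\le\Lambda n^\alpha$ for all $n$, with $\alpha\in[1/2,1)$. Taking $n\asymp T^{(1-\alpha)/(3-\alpha)}$ in (3) gives
$$\Lambda=\Omega\big(T^{(1-\alpha)^2/(3-\alpha)}\big).$$
No strongly adaptive polynomial rate is possible, and $\alpha=1/2$ requires $\Lambda=\Omega(T^{1/10})$. The next result shows that this exponent cannot be raised.

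**Proposition 1.** *Consider the sampled Brockett integrator*
$$F(x,u)=(x^1+u^1,\ x^2+u^2,\ x^3+x^1u^2-x^2u^1),\qquad V=\mathbb R^3,$$
*where superscripts denote coordinates. For every integer $m\ge4$, some controller has $\mathrm{Reg}(n)=O\big((\sqrt{mn}+n/m^2)\log^2T\big)$ for all $n$. Taking $m\asymp T^{1/5}$ gives $O(T^{1/10}\sqrt n\log^2T)$.*

## 5 Conclusion

Strongly adaptive control and reference following are equivalent for every plant, up to a subpolynomial factor and an arbitrarily small change of radius. One learner serves all plants, so the remaining design problem belongs to control theory. We have not shown that the enlargement of the radius or the factor $\exp(O(\sqrt{\log T}))$ in the converse is necessary, and we have not optimized the factor $\log^2T$. Extending Theorem 3 to persistent disturbances also remains open.

# Appendix

**Organization.** Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively.

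## A Details on OLO with multiscale movement cost

### A.1 Auxiliary lemmas

*Proof of Lemma 1.* In the Euclidean case, put $v=\nabla\Psi(z)=z/\sqrt{1+\|z\|^2}$. Then
$$\nabla^2\Psi(z)=\sqrt{1-\|v\|^2}\,(\mathrm{Id}-vv^\top)\preceq\mathrm{Id}.$$
For a unit vector $\zeta$, let $c=\langle\zeta,v\rangle$. Both $1-\|v\|^2$ and $\|(\mathrm{Id}-vv^\top)\zeta\|^2=1-2c^2+c^2\|v\|^2$ are at most $1-c^2$. Hence $\|\nabla^2\Psi(z)\zeta\|\le1-c^2\le2(1-c)$. The other properties are immediate.

For other norms, take a finite set $\mathcal N\subset\mathbb B_1$ and let
$$\Psi(z)=\ln\Big(|\mathcal N|^{-1}\sum_{v\in\mathcal N}e^{\langle z,v\rangle}\Big).$$
Its gradient $\bar v$ and its Hessian are the mean and covariance of the corresponding Gibbs distribution. The first inequality in (2) follows because $|\langle\zeta,v\rangle|\le\|\zeta\|_*$. For the second, write
$$\nabla^2\Psi(z)\zeta=-\mathbb E\big[(v-\bar v)(\|\zeta\|_*-\langle\zeta,v\rangle)\big].$$
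The scalar factor is nonnegative and $\|v-\bar v\|\le2$. Finally, $\Psi(z)\ge\max_{v\in\mathcal N}\langle z,v\rangle-\ln|\mathcal N|$. Take $\mathcal N$ to be the vertex set, or a $1/T$-net of size at most $(3T)^{\dim V}$. ∎

The next lemma collects the properties of rates that we need.

**Lemma 2.** *Every interval $I$ has a partition into dyadic intervals $J$ with $\sum_J\rho(|J|)\le7\rho(|I|)$. For every $m\le T$,*
$$\sum_{j\le T}\mu(j)\min(j,m)\le3L\rho(m),\qquad m\sum_{j<m}\mu(j)\rho(j)\le L\rho(m)^2.$$

*Proof.* We use $\rho(j)\le\rho(m)\sqrt{j/m}$ for $j\le m$, and $\rho(j)\le\rho(m)j/m$ for $j\ge m$. The maximal dyadic subintervals of $I$ include at most two of each length, and $2/(1-2^{-1/2})<7$. In the first sum, the terms $j\le m$ give at most $2\rho(m)$, and the rest give at most $\rho(m)\ln T$. The second expression is at most $\rho(m)^2\sum_{j<T}1/j\le L\rho(m)^2$. ∎

The last lemma converts a one-sided regret bound into a bound on movement. For an expert state $(a,z)$, put $w=e^{a+\Psi(z)}$, $v=\nabla\Psi(z)$ and $f=(w,wv)$. We use the norm $|(c,\xi)|=|c|+\|\xi\|$ on $\mathbb R\times V$, so that $|f|\le2w$.

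**Lemma 3.** *Let $w',f'$ correspond to the state $(a+\alpha,z+\zeta)$. If $b\ge0$ and $\alpha+\|\zeta\|_*\le b$, then*
$$w'\le e^bw,\qquad |f'-f|\le4(w-w')+6bw'.$$

*Proof.* Follow the path $(a+s(\alpha-b),z+s\zeta)$ for $s\in[0,1]$. Along it $\dot w=-\varphi w$, where
$$\varphi=b-\alpha-\langle\zeta,v\rangle\ge\|\zeta\|_*-\langle\zeta,v\rangle\ge0.$$
By (2), $\|\dot v\|\le2\varphi$, and so $|\dot f|\le4\varphi w=-4\dot w$. The path ends at $\tilde f=e^{-b}f'$, with weight $\tilde w=e^{-b}w'$. Therefore $\tilde w\le w$ and $|\tilde f-f|\le4(w-\tilde w)$. Also $|f'-\tilde f|\le2(w'-\tilde w)$. Add these bounds and use $w'-\tilde w\le bw'$. ∎

### A.2 Proof of Theorem 1

Let
$$\Phi_I=\sum_{t\in I}(e_t+\langle g_t,r_t\rangle)+\Big\|\sum_{t\in I}g_t\Big\|_*$$
be the quantity to be bounded. It is subadditive over partitions. We show by induction on $\tau$ that
$$\Phi_J\le M\rho(|J|)/7\quad\text{for every dyadic }J\subseteq[1:\tau].\tag{4}$$
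By Lemma 2, this gives $\Phi_I\le M\rho(|I|)$ for every interval $I\subseteq[1:\tau]$.

Condition (1) implies $e_t\le\rho(1)$. If $|J|<N$, then $\Phi_J\le3|J|\rho(1)\le3\sqrt N\rho(|J|)$, which gives (4) since $M\ge21\sqrt N$. It remains to treat the experts that end at $\tau$, assuming (4) for $\tau-1$.

Below, $Q$ ranges over the blocks of all experts that have started by round $\tau$, truncated to $[1:\tau]$. For such a block, $\eta,m,w_t,v_t,f_t$ refer to its expert, and $W_Q$ is the weight in its first round.

**Step 1: Weights rise slowly within a block.** Let $s<t$ lie in $Q$. No discount occurs between these rounds, so the change $(\alpha,\zeta)$ in the expert's state satisfies
$$\alpha+\|\zeta\|_*=\eta\,\Phi_{[s:t-1]}\le\frac{\rho(t-s)}{\rho(m)}\le1.$$
Lemma 3 gives
$$w_t\le3w_s,\qquad |f_t-f_s|\le4(w_s-w_t)+18W_Q\frac{\rho(t-s)}{\rho(m)}.\tag{5}$$

**Step 2: From weighted errors to weighted movement.** On $Q$, define $\bar w_t=\max\{w_{t'}:t'\in Q,\ t'\ge t\}$. This sequence is nonincreasing. By (5), $w_t\le\bar w_t\le3w_t$ and $\bar w_t\le3W_Q$.

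Each level set $\{t\in Q:\bar w_t>c\}$ is a prefix of $Q$. Apply (1) to it and integrate over $c>0$:
$$\sum_{t\in Q}w_te_t\le3W_Q\rho(m)+3\sum_{s,t\in Q,\ s<t}\mu(t-s)\,w_t\|r_t-r_s\|.$$
Multiplying by $\eta$ and summing over $Q$ yields
$$\sum_{t\le\tau}Z_te_t\le\frac3M\sum_QW_Q+3\sum_{s<t\le\tau}\mu(t-s)Z_t\|r_t-r_s\|.\tag{6}$$

**Step 3: Bounding the weighted movement.** Let $f^Q_t$ equal $f_t$ on $Q$ and zero elsewhere. Then $(Z_t,Z_tr_t)=\sum_Q\eta f^Q_t$. Since $Z_t(r_t-r_s)=(Z_tr_t-Z_sr_s)-(Z_t-Z_s)r_s$, we have
$$Z_t\|r_t-r_s\|\le\sum_Q\eta\,|f^Q_t-f^Q_s|.$$

Fix $Q$ and a lag $j=t-s$. At most $2\min(j,m)$ pairs have exactly one endpoint in $Q$, and each contributes at most $6W_Q$. Pairs inside $Q$ exist only if $j<m$. For these, the differences $w_s-w_{s+j}$ telescope to at most $3jW_Q$. Thus (5) gives
$$\sum_s|f^Q_{s+j}-f^Q_s|\le24W_Q\min(j,m)+18W_Q\frac{m\rho(j)}{\rho(m)}\mathbf 1\{j<m\}.$$
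By Lemma 2, the sum of these bounds with weights $\mu(j)$ is at most $90LW_Q\rho(m)$. Substituting into (6),
$$\sum_{t\le\tau}Z_te_t\le\frac{273L}{M}\sum_QW_Q.\tag{7}$$

**Step 4: The discounts pay for all growth.** Assign each expert the weight $e^{a+\Psi(z)}$ at all times, so that it is $1$ before the expert starts and frozen after it ends. The initial total is below $2T$. The discount at the start of $Q$ lowers the total by $(e^\gamma-1)W_Q\ge\gamma W_Q$.

By (2), the update in round $t$ raises an active expert's log-weight by at most $\theta+\eta^2/2$, where
$$\theta=\eta(e_t+\langle g_t,r_t-v_t\rangle).$$
We have $|\theta+\eta^2/2|\le4\eta\rho(1)\le1$ and $\eta^2\rho(1)^2\le1/(M^2m)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the weight rises by at most $w_t\big(\theta+17/(M^2m)\big)$.

By the choice of $r_t$, the terms $w_t\theta$ sum over active experts to $Z_te_t$. The remaining terms sum over a block to at most $51W_Q/M^2\le W_Q/M$. Using (7), the total weight changes through round $\tau$ by at most
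$$\Big(\frac{274L}{M}-\gamma\Big)\sum_QW_Q\le0.$$

An expert $J$ ending at $\tau$ therefore has final weight at most $2T$. Its final log-weight is at least $\eta_J\Phi_J-\gamma N-D$, so $\eta_J\Phi_J\le\ln(2T)+\kappa+D\le3\kappa$. Consequently
$$\Phi_J\le3\kappa M\rho(|J|/N)\le\frac{3\kappa}{\sqrt N}M\rho(|J|)\le\frac{M\rho(|J|)}7.$$
This completes the induction. ∎

## B Details on the equivalence

### B.1 Proof of Theorem 2, Part 1

Pass $r_t$ from Algorithm 1 to the servo. Choose $\nu_t\in\partial l_t(y_t)$, and return $g_t=H_t^*\nu_t$ and $e_t=\|y_t-h_t(r_t)\|$ to the algorithm. Condition (1) holds by Definition 2. For every $v\in\mathbb B_1$,
$$l_t(y_t)-l_t(h_t(v))\le\langle\nu_t,y_t-h_t(v)\rangle\le e_t+\langle g_t,r_t-v\rangle.$$
Now apply Theorem 1. ∎

### B.2 Proof of Theorem 2, Part 2

**Step 1: Building the servo.** Run the given controller. After round $t$, choose $\nu_t$ of dual norm at most one with $\langle\nu_t,y_t-h_t(r_t)\rangle=e_t$, and report the loss $l_t=\langle\nu_t,\cdot\rangle$. With $g_t=H_t^*\nu_t$, the regret guarantee reads
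$$\sum_{t\in J}\big(e_t+\langle g_t,r_t-v\rangle\big)\le\rho(|J|)\qquad\text{for all }v\in\mathbb B_{1+\sigma}.$$

For a dyadic interval $J$, let $\bar r_J$ be the mean of $r$ on $J$. Put $G_J=\sum_{t\in J}g_t$ and $X_J=\sum_{t\in J}\langle g_t,\bar r_J-r_t\rangle$. Maximizing over $v\in\bar r_J+\mathbb B_\sigma$ gives
$$\sum_{t\in J}e_t+\sigma\|G_J\|_*\le\rho(|J|)+X_J.\tag{8}$$

**Step 2: A recursion over scales.** Fix $q\in\mathbb N_+$. If $|J|\ge2$, the *children* of $J$ are its dyadic subintervals $J'$ of length $\max(2^{-q}|J|,1)$. Let $d_{J'}=\|\bar r_J-\bar r_{J'}\|\le2$. Since the errors are nonnegative, (8) bounds $\|G_{J'}\|_*$. Writing $X^+=\max(X,0)$, we obtain
$$X_J=\sum_{J'}\big(X_{J'}+\langle G_{J'},\bar r_J-\bar r_{J'}\rangle\big)\le\Big(1+\frac2\sigma\Big)\sum_{J'}X_{J'}^++\frac1\sigma\sum_{J'}\rho(|J'|)\,d_{J'}.\tag{9}$$
The right side is nonnegative, so it also bounds $X_J^+$.

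By convexity of the norm, $d_{J'}\le(|J||J'|)^{-1}\sum_{s\in J,\,t\in J'}\|r_s-r_t\|$. Also, $\rho(|J'|)/|J'|\le2^{q/2}\rho(|J|)/|J|$. Hence
$$\sum_{J'}\rho(|J'|)\,d_{J'}\le2^{1+q/2}\mu(|J|)\sum_{s,t\in J,\ s<t}\|r_t-r_s\|.$$

**Step 3: Unrolling.** Singletons have $X_J=0$, and every other node of the recursion has depth at most $L/q$. Fix a pair with lag $j=t-s$. The nodes containing it have distinct lengths $n>j$, each a power of two. Since $\mu(n)\le j\mu(j)/n$, their values of $\mu$ sum to at most $2\mu(j)$. Unrolling (9) therefore gives
$$X_J\le\frac4\sigma\,2^{q/2}\Big(1+\frac2\sigma\Big)^{L/q}\mathrm{Var}_J(r).$$

Insert this into (8) and sum over the dyadic partition of an arbitrary interval $I$. By Lemma 2,
$$\sum_{t\in I}e_t\le\Lambda\big(\rho(|I|)+\mathrm{Var}_I(r)\big),$$
which is (1) for the rate $\Lambda\rho$. The two stated bounds on $\Lambda$ follow from $q=1$ and $q=\lceil\sqrt L\rceil$, respectively. ∎

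### B.3 Proof of Corollary 1

Divide outputs, references and comparators by $R$. This changes rates only by constant factors, so Theorem 2 with $\sigma=R'/R-1$ gives both inequalities. The function $\alpha_{\rm reg}$ is nondecreasing and thus has at most countably many discontinuities. The two exponents agree wherever it is continuous. ∎

## C Details on smooth nonlinear systems

In this appendix, $C$ denotes constants that depend only on the system.

### C.1 Proof of Theorem 3, Part 1

**Step 1: Scheduled gains.** The pair $(A_p,B_p)$ is stabilizable exactly when
$$\begin{pmatrix}P&A_pP+B_pY\\ (A_pP+B_pY)^\top&P\end{pmatrix}\succ0$$
for some $(P,Y)$. This condition is convex in $(P,Y)$ and open in $p$, so a partition of unity gives a continuous solution on $\mathbb B_1$. Put $K_p=Y_pP_p^{-1}$ and $\|\xi\|_p^2=\xi^\top P_p^{-1}\xi$. By the Schur complement, $A_p+B_pK_p$ is a strict contraction in this norm.

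By compactness and uniform continuity, there are $\theta<1$ and $\delta>0$ such that
$$\|F(p+\xi,K_p\xi)-p\|_{p'}\le\theta\|\xi\|_p$$
whenever $p,p'\in\mathbb B_1$, $\|p-p'\|\le\delta$ and $\|\xi\|_p\le\delta$.

**Step 2: A rate-limited servo.** Start from $p_0=0$. Obtain $p_t$ by moving from $p_{t-1}$ toward $r_t$ by the distance $s_t=\min(\varepsilon,\|r_t-p_{t-1}\|)$. Apply $u_t=K_{p_t}(x_t-p_t)$.

Let $\psi_t=\|x_t-p_t\|_{p_t}$, so $\psi_1\le C\varepsilon$. Choose $\varepsilon\le\delta$ with $C\varepsilon\le(1-\theta)\delta$. Induction then gives
$$\psi_t\le\delta,\qquad\psi_{t+1}\le\theta\psi_t+Cs_{t+1}.$$

Let $d_t=\|r_t-p_t\|\le2$. Then $d_t+s_t\le d_{t-1}+\|r_t-r_{t-1}\|$. Moreover $d_t\le2s_t/\varepsilon$, because $d_t>0$ forces $s_t=\varepsilon$. If $S_I$ is the path length of $r$ within $I$, summation shows that each of $\sum_Is_t$, $\sum_Id_t$ and $\sum_I\psi_t$ is at most $C(1+S_I)$.

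Since $e_t\le d_t+C\psi_t$, this is a $C\sqrt n$-servo. Theorem 2 completes the proof. ∎

### C.2 Proof of Theorem 3, Part 2

Choose a unit row vector $\ell$ and a unit vector $v\in V$ with $\ell A_p=\ell$, $\ell B_p=0$ and $\beta:=\ell v>0$. By Taylor's theorem, there is $C_0>0$ such that
$$|\ell(F(x,u)-x)|\le C_0\|(x-p,u)\|^2\qquad\text{whenever }\|(x-p,u)\|\le2.$$
Fix $\sigma=\min\{1-\|p\|,\ \beta/(5C_0)\}$ and put $a=\sigma/n^2$. Let the reference alternate between $p+av$ and $p-av$ on consecutive windows of length $n$. Give the controller the losses from Step 1 of Appendix B.2.

**Step 1: Small regret forces small error.** On each window,
$$r_t=(1-n^{-2})\,p+n^{-2}(p\pm\sigma v).$$
The losses are linear and $p\pm\sigma v\in\mathbb B_1$. Compare with $p$ on the full horizon and with $p\pm\sigma v$ on each window. As $\mathrm{Reg}(T)\ge0$,
$$\sum_{t\le T}e_t\le\mathrm{Reg}(T)+\frac{T}{n^3}\mathrm{Reg}(n).\tag{10}$$

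**Step 2: The plant forces large error.** Suppose two consecutive windows have total error $\mathcal E<\beta an/2$. Each window then contains a round with error below $\beta a/2$. Between these two rounds, $\ell x_t$ changes by at least $\beta a$.

Throughout both windows, $\|(x_t-p,u_t)\|\le a+e_t\le2$. Therefore
$$\beta a\le C_0\sum_t(a+e_t)^2\le C_0(4na^2+2\mathcal E^2)\le4.5\,C_0\sigma a<\beta a,$$
which is a contradiction.

Summing over the $T/(2n)$ disjoint pairs of windows gives $\sum_te_t\ge\beta\sigma T/(4n^2)$. Together with (10), this proves (3) with $c=\beta\sigma/4$. ∎

### C.3 Proof of the final assertion of Theorem 3

The Hautus test says that $(A_p,B_p)$ fails to be stabilizable exactly when some complex row vector $\ell\ne0$ satisfies $\ell A_p=z\ell$ and $\ell B_p=0$ with $|z|\ge1$. In particular, stabilizability makes $[A_p-\mathrm{Id},\,B_p]$ surjective.

Conversely, suppose such an $\ell$ exists. Since $(A_p,[B_p,E])$ is stabilizable, $\ell v\ne0$ for some $v\in V$. Differentiating $F(p,0)=p$ along $V$ gives $A_pv=v$, so $z=1$. Thus $\ell$ annihilates the range of $[A_p-\mathrm{Id},\,B_p]$ but not $V$. ∎

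### C.4 Proof of Proposition 1

**Step 1: Steering.** Let $p,p'\in\mathbb B_1$ be at distance $\Delta$. Starting at $p$, one input of norm at most $\Delta$ matches the first two coordinates of $p'$. The third coordinate then needs a correction $\omega s^2$, where $\omega=\pm1$ and $s^2\le2\Delta$.

The inputs $(s,0)$, $(0,\omega s)$, $(-s,-\omega s)$ make exactly this correction and restore the first two coordinates. During these four rounds,
$$\|y_t-(p',0)\|\le C\sqrt\Delta\le C(m\Delta+1/m).$$

**Step 2: The servo.** Cut time into epochs $E_i$ of length $m$, the last possibly shorter. Let $p_1=0$, and for $i\ge2$ let $p_i$ be the mean of $r$ on $E_{i-1}$. In epoch $i$, steer to $p_i$ and then rest. Every error is at most $C$.

Define $S_i=m^{-1}\sum_{s\in E_{i-1},\,t\in E_i}\|r_t-r_s\|$. For a complete epoch with $i\ge3$, convexity gives $\sum_{t\in E_i}\|r_t-p_i\|\le S_i$ and $m\|p_i-p_{i-1}\|\le S_{i-1}$. Hence
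$$\sum_{t\in E_i}e_t\le S_i+C(S_{i-1}+1/m).$$

Take the rate $\rho(n)=\sqrt{mn}+n/m^2$, for which $\mu(j)\ge1/(3m)$ whenever $j<2m$. Given an interval $I$, sum the last display over the complete epochs with $E_{i-2}\cup E_{i-1}\cup E_i\subseteq I$. The total is at most $C(\mathrm{Var}_I(r)+|I|/m^2)$. At most $\min(|I|,4m)\le2\sqrt{m|I|}$ rounds of $I$ remain. We have therefore built a $C\rho$-servo, and Theorem 2 gives the claim. ∎
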